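# Multiaccess Coded Caching with Private Demands: Exact Tradeoffs under Collusion ($L\ge2$) and for $L=K-1$ ($N\ge K$)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang et al. added demand privacy to the multiaccess coded caching model, in which each of $K\ge3$ users reads $L$ cyclically consecutive cache-nodes out of $K$, and each node has room for $M$ of the $N$ files. Their scheme pays for the sharing of nodes with additional keys. We ask what this sharing really costs, under their privacy constraint and with arbitrary placement. If two users may collude and $L\ge2$, the optimal load is exactly $\min\{N,K\}(1-LM/N)$, so no coded multicast gain survives. Without collusion, we determine the whole memory-load tradeoff for $L=K-1$ and $N\ge K$. At load $1/K$, privacy then costs exactly $\frac1{K(K+1)}$ extra files per node, whereas their keys take $\frac{K-1}{K}$. For $N\ge K$ and every $2\le L<K$, we also find the least memory at which the cut-set bound $1-LM/N$ is met privately without collusion.

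## I. Introduction

Coded caching [1] uses storage near the users to create multicast opportunities at peak hours. In the shared-link model, a server with $N$ files serves $K$ users, each with its own cache. A user cancels interference with cached packets, and the identity of these packets reveals what the others have requested.

Wan and Caire [2] formulated the problem of hiding the demands. Yan and Tuninetti [3] showed that keys of at most one file per cache preserve the coded multicast gain, even if any number of users collude. Complete private tradeoffs are known for two users [4] and in some two-file cases [5]. Very recently, Xu et al. [6] found the last two segments of the tradeoff for $N,K\ge3$.

*Multiaccess caching system:* In the model of Hachem et al. [7], the users have no caches of their own, and each reads $L$ consecutive cache-nodes on a cycle. Non-private schemes and converse bounds appear in [8], [9]. The case $L=K-1$ has been solved under file secrecy with public demands [10].

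Liang et al. [11] introduced demand privacy in this model and identified the sharing of nodes as its main difficulty. They split each key of [3] into $\omega$ shares, stored at nodes that only one user reads together. This raises the memory of a suitable non-private scheme from $M'$ to $M'+\omega(1-LM'/N)$. Namboodiri and Rajan [12] showed that $\omega=\lceil\frac{K-1}{K-L}\rceil$ suffices, which is $K-1$ for $L=K-1$. They also noted that two colluding users break their three-user example, and they excluded collusion from the model.

*Contribution and paper organization:* Neither [11] nor [12] gives a converse. We ask how much privacy must cost when an observer reads most, or all, of another user's cache-nodes.

- For $L\ge2$, the two neighbours of a user together read all of its nodes. If pairs may collude, we show that every user must be able to decode every requested file. This determines the optimal load (Section IV).
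- For $L=K-1$, each user reads all but one node of every other user. Here $\omega$ is largest, yet privacy without collusion is almost free. We determine the whole tradeoff for $N\ge K$ (Section V).
- For $2\le L\le K-2$ and $N\ge K$, the cut-set bound is met at the same accessible memory $LM$ as with dedicated caches (Section VI).

Our schemes without collusion use secret invertible transformations of the caches and MDS perturbations as in [6], and secret precoding of the files as in [13]. The key splitting of [11] is kept, but only for headers of negligible size. The new difficulty is that a user sees $L$ separately stored nodes, so the rank of the interference must be independent of the demands at each node.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $W_{\mathcal N}=(W_n)_{n\in\mathcal N}$. User and node indices are taken modulo $K$. Entropies are normalized by the file size. $\mathbb F$ is a sufficiently large field of characteristic two, chosen independently of the file size. A *packet* is a row vector over $\mathbb F$, and matrices act on columns of packets.

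## II. System Model

There are $N\ge2$ independent files $W_1,\dots,W_N$ of $B$ uniform bits, $K\ge3$ cache-nodes $C_1,\dots,C_K$, and users $U_1,\dots,U_K$. The server has private randomness $V$, independent of the files.

**Placement phase.** Node $C_v$ stores a function $Z_v$ of $(W_{[N]},V)$ with at most $MB$ bits, where $0\le M\le N/L$. User $U_k$ reads $Z_{U_k}=(Z_v)_{v\in\mathcal L_k}$, where $\mathcal L_k=\{k,\dots,k+L-1\}$.

**Delivery phase.** The demand vector $\mathbf d$ is uniform on $[N]^K$ and independent of $(W_{[N]},V)$. The server broadcasts a function $X$ of $(\mathbf d,W_{[N]},V)$ with at most $RB$ bits. For a fixed $\mathbf d$, we write $X_{\mathbf d}$ for the broadcast and $W_{\mathbf d}$ for the requested files. Decoding requires
$$H(W_{d_k}\mid X,Z_{U_k},d_k)=0,\qquad k\in[K].\tag{1}$$
Privacy against $c$ colluding users requires
$$I\big(\mathbf d_{[K]\setminus\mathcal T};\,X,(Z_{U_k})_{k\in\mathcal T}\mid \mathbf d_{\mathcal T}\big)=0,\qquad 1\le|\mathcal T|\le c.\tag{2}$$

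A pair $(M,R)$ is achievable if for every $\epsilon>0$ some scheme has memory at most $M+\epsilon$ and load at most $R+\epsilon$. Let $R_c^*(M)$ be the least achievable load. Thus $c=0$ is the non-private problem, and $c=1$ is the problem of [11]. Memory sharing with independent randomness preserves (2), so $R_c^*$ is convex.

As in [4], [6], [11], condition (2) is not conditioned on the library. The schemes of [11], [12] remain private even against a user who knows all the files. We do not claim this stronger property for ours.

## III. Main Results

**Theorem 1.** *Let $c\ge2$ and $2\le L\le K$. For all $N$ and $0\le M\le N/L$,*
$$R_c^*(M)=\min\{N,K\}\left(1-\frac{LM}{N}\right).$$

For $N\ge K$ this is the load of serving the users one at a time. In contrast, for $L=1$ and fixed $M/N>0$, the load stays bounded as $K\le N$ grows, for every $c$ [3].

**Theorem 2.** *Let $L=K-1$ and $N\ge K$. Then $R_1^*(M)$ is the piecewise linear curve through*
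$$(0,K),\qquad P_1,\qquad P_2=\left(\frac{N^2}{KN-1},\frac{N-1}{KN-1}\right),\qquad\left(\frac N{K-1},0\right),$$
*where $P_1=\big(\frac N{K+1},1\big)$ if $N>K$, and $P_1=\big(\frac{K-1}{K+1},\frac{2K}{K+1}\big)$ if $N=K$. The three segments meet, in order, the bounds*
$$(K^2-1)M+NR\ge KN\ \ (N>K),\qquad KM+R\ge K\ \ (N=K),\tag{3}$$
$$(K^2-1)M+(N+1)R\ge KN+1,\tag{4}$$
$$(K-1)M+NR\ge N.\tag{5}$$

Setting $K=2$ in these formulas gives the two-user region of [4].

Only (4) uses privacy. The non-private point $(N/K,1/K)$ of [8] meets (5), and it also meets (3) when $N>K$. This has two consequences for $L=K-1$.

- For $N\ge K$, the least memory for load $1/K$ rises from $\frac NK$ to exactly $\frac NK+\frac1{K(K+1)}$. The overhead $\frac{K-1}K$ of [11], [12] is $K^2-1$ times as large.
- For $N>K$, privacy increases the load if and only if $\frac N{K+1}<M<\frac{N^2}{KN-1}$.

**Example 1.** The running example of [11] has $K=N=3$ and $L=2$, and reaches load $1/3$ with $M=5/3$. By Theorem 2, the optimal curve has corners $(0,3)$, $(\frac12,\frac32)$, $(\frac98,\frac14)$ and $(\frac32,0)$. Load $1/3$ needs $M=1$ without privacy, $M=13/12$ for $c=1$, and $M=4/3$ for $c=2$. □

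**Theorem 3.** *Let $N\ge3$, $2\le L\le K-2$ and $(K-L-1)(N-1)\ge L-1$. The last condition holds whenever $N\ge K$ or $L\le K/2$. Then $R_1^*(M)=1-LM/N$ if and only if*
$$LM\ge M^\circ:=N\,\frac{(K-1)(N-1)+1}{K(N-1)+1}.$$

We use two known facts. The first is Han's inequality [14]: for finitely many random variables, the average (conditional) entropy of an $s$-subset, divided by $s$, is nonincreasing in $s$. The second is [4, Lemma 4], stated here for coalitions.

**Lemma 1.** *If $\mathbf d$ and $\mathbf d'$ agree on $\mathcal T$, where $1\le|\mathcal T|\le c$, then $\big(X_{\mathbf d},(Z_{U_k},W_{d_k})_{k\in\mathcal T}\big)$ and $\big(X_{\mathbf d'},(Z_{U_k},W_{d_k})_{k\in\mathcal T}\big)$ have the same distribution.*

Indeed, by (2) the coalition's observation has the same distribution in both cases. By (1), its files are the same function of that observation.

## IV. Proof of Theorem 1

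Let $\kappa=\min\{N,K\}$.

### A. Converse

We claim that
$$H(W_{d_i}\mid X_{\mathbf d},Z_{U_k})=0\qquad\text{for all }\mathbf d,\ i,\ k.\tag{6}$$
For $i=k$ this is (1). Otherwise put $n=d_i$.

*Step 1: $i\in\{k-1,k+1\}$.* Take $\mathcal T=\{k-1,k+1\}$. Since $L\ge2$, we have $\mathcal L_k\subseteq\mathcal L_{k-1}\cup\mathcal L_{k+1}$. Obtain $\mathbf d'$ from $\mathbf d$ by changing $d_k$ to $n$. Lemma 1 gives
$$H(W_n\mid X_{\mathbf d},Z_{U_k})=H(W_n\mid X_{\mathbf d'},Z_{U_k}),\tag{7}$$
and the right side is zero by (1).

*Step 2: $i\notin\{k-1,k,k+1\}$.* Take $\mathcal T=\{k,i\}$, and obtain $\mathbf d'$ by changing $d_{k+1}$ to $n$. Lemma 1 again gives (7). The right side is now zero by Step 1 applied to $\mathbf d'$. This proves (6).

Any set $\mathcal N$ of $\kappa$ files can be requested at once, so (6) gives $R\ge H(W_{\mathcal N}\mid Z_{U_k})$. Averaging over $\mathcal N$ and using Han's inequality,
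$$R\ge\frac\kappa N H(W_{[N]}\mid Z_{U_k})\ge\frac\kappa N(N-LM).$$

### B. Achievability

*1) Placement Phase:* Split $W_n$ into a part $W_n'$ of relative size $LM/N$ and a remainder $W_n''$. Encode $W'_n$ with a $(K,L)$ MDS code and store one coded piece at each node. Every user can recover all the $W_n'$.

*2) Delivery Phase:* Fix distinct $\theta_1,\dots,\theta_N\in\mathbb F$. The server picks a set $\mathcal N$ of $\kappa$ files containing all the requests. It sends the $\kappa$ coefficients of the packet-valued polynomial $f$ of degree less than $\kappa$ with $f(\theta_n)=W_n''$ for $n\in\mathcal N$. User $U_k$ evaluates $f(\theta_{d_k})$.

Interpolation is a bijection. Hence, for every $\mathbf d$, the broadcast is uniform and independent of all the nodes, and (2) holds for every $c$. The load is $\kappa(1-LM/N)$. ∎

This polynomial is the standard oblivious key-value store [15]. For $L=1$, the same load was reached in [4] using personal keys.

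**Remark.** The proof gives three further statements.

1. Consider any topology in which every user reads $L$ nodes, and let $c\ge2$. The formula of Theorem 1 holds as soon as the nodes of one user $U_k$ are covered by at most $c$ other users. Use the covering set in Step 1, and any of its members in place of $k+1$ in Step 2.
2. Short personal keys do not help. If each user also has a personal cache of $M_p$ files, the entropy in (6) is at most $M_p$. Hence $R\ge\kappa(1-LM/N-M_p)$.
3. If (2) is also conditioned on the library, Step 1 applies to every file $n$. The optimal load is then $N-LM$, attained by sending all the $W''_n$ as in [12, Theorem 1].

## V. Proof of Theorem 2

### A. A Transformation with Negligible Keys

This subsection applies to every $L<K$. In a *linear scheme*, file $n$ is a column $\mathbf w_n$ of $F$ packets. Node $C_v$ stores a column $\mathbf y_v$ of $m$ linear combinations of library packets. The broadcast $\mathbf x_{\mathbf d}$ consists of $r$ linear combinations of library packets and of independent uniform dummy packets. Linear independence refers to these combinations as linear forms.

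**Lemma 2.** *Suppose a linear scheme satisfies the following for every user $U_k$.*

- ***Requirement 1:** For every $\mathbf d$, the $r+Lm$ packets of $\mathbf x_{\mathbf d}$ and $(\mathbf y_v)_{v\in\mathcal L_k}$ are linearly independent.*
- ***Requirement 2:** There are matrices $\mathbf D_{k,v}$, $v\in\{0\}\cup\mathcal L_k$, not depending on $\mathbf d$, such that for every $\mathbf d$,*
$$\mathbf G\,\mathbf w_{d_k}=\mathbf D_{k,0}\mathbf G_0\,\mathbf x_{\mathbf d}+\sum_{v\in\mathcal L_k}\mathbf D_{k,v}\mathbf G_v\,\mathbf y_v\tag{8}$$
*for some invertible $\mathbf G,\mathbf G_0,\mathbf G_v$, which may depend on $k$ and $\mathbf d$.*

*Then $(m/F,\,r/F)$ is achievable with $c=1$.*

*1) Placement Phase:* The server draws independent uniform invertible matrices $\boldsymbol\Phi_n$ $(n\in[N])$, $\boldsymbol\Theta_v$ $(v\in[K])$ and $\boldsymbol\Theta_0$, of orders $F$, $m$ and $r$ respectively. It runs the linear scheme on $\mathbf w_n=\boldsymbol\Phi_nW_n$ and stores $\boldsymbol\Theta_v\mathbf y_v$ at $C_v$.

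For each $k$ and $v\in\mathcal L_k$, it also stores at $C_v$ an independent uniform string $A_{k,v}$, as long as the header below. Let $A_k=\bigoplus_{v\in\mathcal L_k}A_{k,v}$.

*2) Delivery Phase:* The server sends $\boldsymbol\Theta_0\mathbf x_{\mathbf d}$ and, for each $k$, the encrypted header $J_k\oplus A_k$, where
$$J_k=\big(\mathbf G\boldsymbol\Phi_{d_k},\ \mathbf G_0\boldsymbol\Theta_0^{-1},\ (\mathbf G_v\boldsymbol\Theta_v^{-1})_{v\in\mathcal L_k}\big).$$
User $U_k$ decrypts $J_k$, computes the right side of (8), and inverts $\mathbf G\boldsymbol\Phi_{d_k}$.

The lengths of the headers and strings do not depend on $B$, so their cost vanishes as $B\to\infty$. Privacy is proved in the Appendix.

To verify Requirement 2, we let the user *select* linearly independent combinations from the broadcast and from each of its nodes. It must then *output* a basis of its file by formulas that are the same for all $\mathbf d$. Completing each selection to a basis gives (8).

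### B. The Corner Points

Now let $L=K-1$, and renumber the nodes so that $U_k$ reads every node except $C_k$. The scheme of Section IV-B gives the two end points. By memory sharing, it remains to achieve $P_1$ and $P_2$. Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$.

**The point $P_2$.** Take $F=KN-1$. Split file $n$ into blocks $\mathbf w_{n,1},\dots,\mathbf w_{n,K}$ of $N-1$ packets each, and single packets $z_{n,1},\dots,z_{n,K-1}$. Define $z_{n,K}$ by the parity check $\sum_{v\in[K]}z_{n,v}=0$. Node $C_v$ stores $\mathbf w_{n,v}$ and $z_{n,v}$ for all $n$, so $m=N^2$.

Let $\mathbf z_v=(z_{1,v},\dots,z_{N,v})^{\mathsf T}$ and $\mathbf H=[\,\mathbf I_{N-1}\mid\mathbf 1\,]$. Any $N-1$ columns of $\mathbf H$ are independent. The server sends the $N-1$ packets
$$\mathbf x_{\mathbf d}=\sum_{v\in[K]}\big(\mathbf w_{d_v,v}+\alpha_v\mathbf H\mathbf z_v\big).$$
By the parity check, for every $k$,
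$$\mathbf x_{\mathbf d}=\mathbf w_{d_k,k}+\sum_{v\ne k}\mathbf s_v,\qquad \mathbf s_v=\mathbf w_{d_v,v}+(\alpha_v-\alpha_k)\mathbf H\mathbf z_v.\tag{9}$$

The cached packets read by $U_k$, together with the blocks $\mathbf w_{n,k}$, form a basis of the library. So (9) gives Requirement 1.

User $U_k$ selects the whole broadcast, and selects $\mathbf w_{d_k,v}$, $z_{d_k,v}$ and $\mathbf s_v$ from $C_v$. The selection from $C_v$ is independent for every $\mathbf d$. Indeed, only $\mathbf s_v$ involves $(z_{n,v})_{n\ne d_k}$, and it does so through an invertible matrix. The user outputs $(\mathbf w_{d_k,v},z_{d_k,v})_{v\ne k}$ and $\mathbf x_{\mathbf d}-\sum_{v\ne k}\mathbf s_v$. This is a basis of its file, so Requirement 2 holds.

**Example 2.** For $K=N=3$, a file has 8 packets, a node stores 9, and the server sends 2. If $d_1=d_2=1$, user $U_1$ cancels
$$\mathbf s_2=\mathbf w_{1,2}+(\alpha_2-\alpha_1)\,(z_{1,2}+z_{3,2},\ z_{2,2}+z_{3,2})^{\mathsf T}.$$
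Without the second term, $\mathbf s_2$ would equal a block of its own file. This would reveal $d_2=d_1$ in any choice of bases. One parity packet per file removes this coincidence for all pairs of users at once. □

**The point $P_1$ for $N>K$.** Split file $n$ into packets $w_{n,0},\dots,w_{n,K}$. Node $C_v$ stores $w_{n,v}$ for all $n$. Put $\sigma_v=\sum_nw_{n,v}$. The server sends $K+1$ packets, according to two cases.

- *All demands differ.* It sends $w_{d_v,0}$ for $v\in[K]$, and $\xi=\sum_{v\in[K]}w_{d_v,v}$. Put $s_v=w_{d_v,v}$.
- *Some demand is repeated.* It sends $w_{n,0}$ for $K-1$ files that include all the requests, together with
$$x'=\sum_{v\in[K]}(w_{d_v,v}+\alpha_v\sigma_v),\qquad x''=\sum_{v\in[K]}\sigma_v.$$
For user $U_k$, put $\xi=x'-\alpha_kx''$ and $s_v=w_{d_v,v}+(\alpha_v-\alpha_k)\sigma_v$.

In both cases $\xi=w_{d_k,k}+\sum_{v\ne k}s_v$. Modulo the nodes of $U_k$, the broadcast is equivalent to the transmitted $w_{n,0}$, the packet $w_{d_k,k}$ and, in the second case, $\sigma_k$. These are independent, which gives Requirement 1.

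The user selects $w_{d_k,0}$ and $\xi$ from the broadcast, and $w_{d_k,v}$ and $s_v$ from $C_v$. The last two are independent. In the first case this is because $d_v\ne d_k$. In the second, $s_v$ involves a file outside $\{d_k,d_v\}$, since $N\ge3$. In both cases the user outputs $w_{d_k,0}$, $(w_{d_k,v})_{v\in[K]\setminus\{k\}}$ and $\xi-\sum_{v\ne k}s_v$. This gives Requirement 2.

**The point $P_1$ for $N=K$.** Split the files in the same way. As in [9, Appendix B], node $C_v$ stores a basis of the span of the differences $w_{n,v}-w_{n',v}$, so $m=K-1$.

Call a file *repeated* if at least two users request it. Put $e_v=d_v$ if $d_v$ is not repeated. Otherwise let $e_v$ be an unrequested file, which exists because $N=K$. Then $e_v$ is never repeated, and $e_v\ne d_k$ for $k\ne v$. The server sends

- $w_{e_v,v}$ for every $v\in[K]$,
- $w_{n,0}$ for every requested file $n$,
- $\tau_n=\sum_{v\in[K]}w_{n,v}$ for every repeated file $n$.

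The last two groups have at most $K$ packets in total. Dummy packets bring the broadcast to exactly $2K$ packets.

For $v\ne k$, the content of $C_v$ and the packet $w_{e_v,v}$ form a basis of the span of $(w_{n,v})_{n\in[N]}$. Modulo these spans, the rest of the broadcast consists of $w_{e_k,k}$, the $w_{n,k}$ with $n$ repeated, the transmitted $w_{n,0}$, and the dummies. These are distinct packets, so Requirement 1 holds.

Let $\xi=\tau_{d_k}$ if $d_k$ is repeated, and $\xi=w_{d_k,k}$ otherwise. User $U_k$ selects $w_{d_k,0}$, $\xi$ and $(w_{e_v,v})_{v\ne k}$ from the broadcast. From $C_v$ it selects the nonzero form $w_{d_k,v}-w_{e_v,v}$. It outputs $w_{d_k,0}$, $\xi$, and the sums $(w_{d_k,v}-w_{e_v,v})+w_{e_v,v}$ for $v\ne k$. In both cases this is a basis of its file, so Requirement 2 holds.

### C. Converse

Consider an arbitrary scheme. Let $Z$ denote all the nodes, $Z_{-k}$ all but $Z_k$, and $Z_{-jk}$ all but $Z_j$ and $Z_k$. Below, "avg" is the uniform average over users $j\ne k$, files $n$, sets $\mathcal N$ of $s$ files, and demand vectors $\mathbf d$ with $K$ different entries. Define
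$$a_s=\operatorname{avg}H(Z_{-k}\mid W_{\mathcal N}),\qquad b_s=\operatorname{avg}H(Z\mid W_{\mathcal N}),$$
$$t=\operatorname{avg}H(Z_{-jk}\mid W_n),\qquad u=\operatorname{avg}H(X_{\mathbf d},Z_{-k}).$$
The size constraints and Han's inequality give
$$u\le R+a_0,\qquad a_0\le(K-1)M,\qquad\frac{b_1}K\le\frac{a_1}{K-1}\le\frac t{K-2}.\tag{10}$$

For any random variable $Y$ and $n\notin\mathcal N$, independence of the files gives
$$H(Y\mid W_{\mathcal N})-H(Y\mid W_{\mathcal N},W_n)=I(Y,W_{\mathcal N};W_n),$$
which can only grow with $\mathcal N$. So the successive drops of $(a_s)$ and of $(b_s)$ are nondecreasing. Since $a_N,b_N\ge0$,
$$a_s\ge\frac{N-s}Na_0,\qquad b_1-b_K\le\frac{K-1}{N-1}b_1,\tag{11}$$
$$\frac{b_1-b_K}{K-1}\le b_{K-1}-b_K\le\frac{b_{K-1}}{N-K+1}.\tag{12}$$

*Step 1: Bounds without privacy.* This step follows the method of [9], [16]. Since $U_k$ decodes its file,
$$H(X_{\mathbf d},Z_{-k})=1+H(Z_{-k}\mid W_{d_k})+H(X_{\mathbf d}\mid Z_{-k},W_{d_k}).$$
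Dropping the last term gives $u\ge1+a_1$, and (5) follows from (10) and (11).

Since $(X_{\mathbf d},Z)$ determines $W_{\mathbf d}$, the last term is at least
$$H(W_{\mathbf d}\mid Z,W_{d_k})=K-1+H(Z\mid W_{\mathbf d})-H(Z\mid W_{d_k}).$$
Therefore
$$u\ge K+a_1-(b_1-b_K).\tag{13}$$
By (10) and (11), $b_1-b_K\le\frac K{N-1}a_1$. For $N>K$ we obtain
$$R\ge K-a_0+\frac{N-1-K}{N-1}a_1\ge K-\frac{K+1}Na_0,$$
which gives (3). For $N=K$, (3) follows from $R+KM\ge H(X_{\mathbf d},Z)\ge K$.

*Step 2: One user copies the demand of another.* Let $\mathbf d$ have different entries, let $j\ne k$, and put $n=d_j$. Obtain $\mathbf d'$ by changing $d_k$ to $n$. Under $\mathbf d'$, both $U_j$ and $U_k$ decode $W_n$. Submodularity gives
$$H(X_{\mathbf d'},Z_{-j})+H(X_{\mathbf d'},Z_{-k})\ge H(X_{\mathbf d'},Z)+H(X_{\mathbf d'},Z_{-jk},W_n).\tag{14}$$

By Lemma 1, each term on the left depends only on the user and on $n$. Given $(j,k)$, the index $n$ is uniform, so the left side averages to $2u$.

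The vector $\mathbf d'$ requests a uniformly distributed set of $K-1$ files. So the first term on the right averages to at least $K-1+b_{K-1}$.

In the last term, Lemma 1 with $\mathcal T=\{j\}$ lets us replace $\mathbf d'$ by $\mathbf d$. Then
$$\begin{aligned}H(X_{\mathbf d},Z_{-jk},W_n)&\ge H(Z_{-jk},W_n)+H(X_{\mathbf d}\mid Z_{-k},W_n)\\&=H(Z_{-jk}\mid W_n)-H(Z_{-k}\mid W_n)+H(X_{\mathbf d},Z_{-k})+H(W_{d_j}\mid X_{\mathbf d},Z_{-k}).\end{aligned}$$
Because $U_k$ decodes $W_{d_k}$, we also have
$$\sum_{j\ne k}H(W_{d_j}\mid X_{\mathbf d},Z_{-k})\ge H(W_{\mathbf d}\mid X_{\mathbf d},Z_{-k})\ge K+H(Z_{-k}\mid W_{\mathbf d})-H(X_{\mathbf d},Z_{-k}).$$
Averaging (14) therefore gives
$$2u\ge K-1+b_{K-1}+t-a_1+u+\frac{K+a_K-u}{K-1}.$$
By (10), $t-a_1\ge-a_1/(K-1)$. Multiplying by $K-1$ and rearranging,
$$Ku\ge K^2-K+1+(K-1)b_{K-1}-a_1+a_K.\tag{15}$$

*Step 3: Combining the bounds.* Add $N-K+1$ times (13) to (15). The terms in $b$ have a nonnegative sum by (12). Using (11) and $N\ge K$,
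$$(N+1)u\ge KN+1+(N-K)a_1+a_K\ge KN+1+(N-K)a_0.$$
Finally, (10) gives
$$(N+1)R\ge KN+1-(K+1)a_0\ge KN+1-(K^2-1)M,$$
which is (4).

Substitution shows that consecutive corner points meet (3), (4) and (5), respectively, with equality. ∎

## VI. Extension for $L\le K-2$

We now prove Theorem 3, with the original numbering of the nodes.

A private multiaccess scheme is also a private shared-link scheme whose caches $Z_{U_k}$ have size $LM$. The converse therefore follows from the next result. Its proof in [6] uses linear inequalities in $(M,R)$, so it is unaffected by the slack $\epsilon$ in our definition.

**Lemma 3** ([6, Theorems 2 and 3]). *For $L=1$ and $N,K\ge3$, we have $R_1^*(M)\ge1-M/N$, with equality if and only if $M\ge M^\circ$.*

For achievability, memory sharing with $(N/L,0)$ reduces the problem to $LM=M^\circ$. We keep the form of the broadcast in [6], and spread each user's cache over its $L$ nodes so that Lemma 2 applies.

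*1) Placement Phase:* Put $h=L(N-1)$ and $\mu=(K-1)(N-1)+1$. Split file $n$ into blocks $\mathbf w_{n,1},\dots,\mathbf w_{n,K}$ of $h$ packets each, and a block $\mathbf z_n$ of $L$ packets. Thus $F=L(K(N-1)+1)$. For every $n$, node $C_v$ stores the $\mu$ packets
$$\mathbf y_{n,v}=\mathbf Q_v\mathbf z_n+\sum_{i:\,v\notin\mathcal L_i}\mathbf P_{v,i}\mathbf w_{n,i}.$$
Then $LM=LN\mu/F=M^\circ$. We choose the matrices so that, for every $k$:

- **(a)** the $L\mu=(K-1)h+L$ packets $(\mathbf y_{n,v})_{v\in\mathcal L_k}$ form a basis of the span of $\mathbf z_n$ and $(\mathbf w_{n,i})_{i\ne k}$;
- **(b)** the packets of any $L-1$ of these $L$ groups are linearly independent modulo $\mathbf z_n$.

Treat the entries of $\mathbf Q_v$ and $\mathbf P_{v,i}$ as indeterminates. Each condition asks for full row rank of a matrix whose entries are zeros or distinct indeterminates. By Hall's theorem, such a matrix has a nonzero maximal minor if every set of rows meets at least as many columns. Rows of one node have the same support, so it suffices to check sets of whole nodes.

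Take $s\ge1$ nodes of $\mathcal L_k$. The users that miss at least one of them form a union of $s$ distinct cyclic intervals of length $K-L$, none containing $k$. This union has at least $K-L+s-1$ members. So it suffices that
$$s\mu\le(K-L+s-1)h+L\quad(s\le L),\qquad s\mu\le(K-L+s-1)h\quad(s\le L-1).$$
Both inequalities are linear in $s$ and hold at $s=0$. The first is an equality at $s=L$. At $s=L-1$, the second is the hypothesis $(K-L-1)(N-1)\ge L-1$. Over a large field, one assignment makes all the finitely many chosen minors nonzero.

*2) Delivery Phase:* Let $\mathbf H_n$ be the Kronecker product of the $n$-th column of $\mathbf H$ with $\mathbf I_L$. For a scalar $\lambda$ chosen below, the server sends
$$\mathbf x_{\mathbf d}=\sum_{i\in[K]}\mathbf w_{d_i,i}+\lambda\sum_{n\in[N]}\mathbf H_n\mathbf z_n.$$
The load is $h/F=1-LM/N$. By (a), we can write $\mathbf x_{\mathbf d}=\mathbf w_{d_k,k}+\sum_{v\in\mathcal L_k}\mathbf s_v$, where $\mathbf s_v$ consists of $h$ combinations of the packets of $C_v$. Together with (a), this gives Requirement 1.

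Also by (a), $\mathbf z_n=\sum_{v\in\mathcal L_k}\mathbf E_{k,v}\mathbf y_{n,v}$ for some $L\times\mu$ matrices $\mathbf E_{k,v}$. Each has rank $L$. Otherwise a nonzero combination of $\mathbf z_n$ would be spanned by the other $L-1$ groups, contradicting (b).

The coefficient matrix of $\mathbf s_v$ on $(\mathbf y_{n,v})_{n\ne d_k}$ is
$$\lambda\,[\mathbf H_n\mathbf E_{k,v}]_{n\ne d_k}+\boldsymbol\Gamma,$$
where $\boldsymbol\Gamma$ does not depend on $\lambda$. Since $[\mathbf H_n]_{n\ne d_k}$ is invertible, the bracketed matrix has rank $h$. So the sum has rank $h$ for all but at most $h$ values of $\lambda$. Over a large field, one $\lambda$ works for all $(\mathbf d,k,v)$.

Hence the packets of $\mathbf y_{d_k,v}$ and $\mathbf s_v$ are always independent. The user selects them from $C_v$, selects the whole broadcast, and outputs $(\mathbf y_{d_k,v})_{v\in\mathcal L_k}$ and $\mathbf x_{\mathbf d}-\sum_v\mathbf s_v$. This is a basis of its file, so Requirement 2 holds. ∎

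For $L=K-1$ and $N\ge K$, Theorem 2 gives the threshold $LM=(K-1)N^2/(KN-1)$, which exceeds $M^\circ$. Thus, for $N\ge K$, this is the only $L<K$ at which sharing nodes moves the threshold.

## VII. Conclusion

For $L\ge2$, privacy against two colluding users removes the whole coded multicast gain of the cyclic network. Without collusion, we found the complete tradeoff for $L=K-1$ and $N\ge K$, and the cut-set threshold for all $2\le L<K$ when $N\ge K$. Three cases without collusion are not settled here: the complete tradeoff for $L=K-1$ with $N<K$, the tradeoff below the threshold for smaller $L$, and privacy against a user who knows the library.

## Appendix: Proof of the Privacy in Lemma 2

Fix $\mathbf d$ and $k$. The key $A_k$ is a function of the strings that $U_k$ reads. So, up to a fixed bijection, its observation consists of the following four parts. We show that each is uniform on a set not depending on $\mathbf d$, conditionally on the earlier parts.

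1. *The header $J_k$.* Each component is a fixed invertible matrix times a uniform invertible matrix. Different components use independent random matrices.
2. *The packets $\boldsymbol\Theta_0\mathbf x_{\mathbf d}$ and $(\boldsymbol\Theta_v\mathbf y_v)_{v\in\mathcal L_k}$.* Given all the secret matrices, the packets of the $\mathbf w_n$ and the dummies are independent and uniform. By Requirement 1, the observed packets are their image under a surjective linear map.
3. *The strings $A_{i,v}$ with $v\in\mathcal L_i\cap\mathcal L_k$.* They are uniform and independent of the files, the dummies and the matrices.
4. *The encrypted headers $J_i\oplus A_i$ for $i\ne k$.* Since $L<K$, each $i\ne k$ has a node $v(i)\in\mathcal L_i\setminus\mathcal L_k$. The strings $A_{i,v(i)}$ are uniform and mutually independent. They are also independent of all other strings, the files, the dummies and the matrices, so they act as one-time pads.

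The distribution of the observation is therefore the same for all $\mathbf d$, which proves (2) for $c=1$. ∎
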